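# The Kardar-Parisi-Zhang equation on the half-line and the GOE–GSE crossover point process

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Kardar-Parisi-Zhang (KPZ) equation on the half-line with boundary condition $\partial_xh(0,t)=A$, started from a droplet at the wall. We prove that, for every real $A$ and every $t>0$, the Laplace transform of $e^{h(0,t)}$ is the average of an explicit product over a random matrix point process. This process is the soft edge GOE–GSE crossover of Baik, Forrester and Rains, with parameter $\epsilon=(A+\frac12)t^{1/3}$. Its odd and even numbered points carry different factors. An identity of this kind was known only at the critical value $A=-\frac12$.

For $A\le0$, which covers the reflecting wall and the whole bound phase, we deduce that $e^{h(0,t)+t/12}$ is equal in law to a randomly weighted sum of exponentials of the points, with additional Poisson points when $A<-1$. As an application, for $t\ge1$ and $A$ in a bounded interval, we couple $h(0,t)+t/12$ to $t^{1/3}$ times the top point with bounded mean error. This gives convergence to the Baik–Rains crossover distribution on both sides of the transition, at the sharp rate $t^{-1/3}$ in Wasserstein distance.

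**Contents.** 1 Introduction · 2 Presentation of the main results · 3 The crossover process with parity marks · 4 From the point process to the KPZ generating function · 5 Equalities in law and the large time limit · 6 Conclusion · Appendix A: Bounds on the kernel

## 1 Introduction

The KPZ equation [1] for an interface of height $h(x,t)$ driven by a space-time white noise $\xi$ is
$$\partial_th=\partial_x^2h+(\partial_xh)^2+\sqrt2\,\xi .$$
Its solution is defined as $h=\log Z$, where $Z$ is the mild solution of the stochastic heat equation (SHE) $\partial_tZ=\partial_x^2Z+\sqrt2\,\xi Z$. On the full line, the law of $h(0,t)$ for the droplet initial condition is given by a Fredholm determinant [2]. Borodin and Gorin [3] rewrote this determinant as an average over the Airy point process of the Gaussian Unitary Ensemble. Random matrix eigenvalues therefore describe the height exactly at each finite time.

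This paper concerns the half-line $x\ge0$, with
$$(\partial_x-A)Z(0,t)=0,\qquad Z(x,0)=\delta(x),\qquad A\in\mathbb R,$$
where the delta function has unit mass on the half-line. The solution is unique and almost surely positive [4]. It is the partition function of a directed polymer near a wall, and Kardar [5] predicted that the polymer binds to the wall when $A<-\frac12$. Throughout we write
$$H(t)=h(0,t)+\tfrac t{12},\qquad g(\varsigma)=\mathbb E\big[\exp(-\varsigma e^{H(t)})\big],$$
$$a=A+\tfrac12,\qquad \tau=t^{1/3},\qquad \epsilon=a\tau .$$

At the critical point $A=-\frac12$, Barraquand, Borodin, Corwin and Wheeler [6] and Parekh [4] proved
$$g(\varsigma)=\mathbb E_{\rm GOE}\prod_{i\ge1}\big(1+4\varsigma e^{\tau\chi_i}\big)^{-1/2},\tag{1.1}$$
where the $\chi_i$ are the edge eigenvalues of the Gaussian Orthogonal Ensemble (GOE). Gorin and Sodin [7] read (1.1) as an equality in law. The identity is also the starting point of the tail estimates in [8, 9, 10], which are for this reason confined to $A=-\frac12$.

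For other walls the known solutions are Fredholm Pfaffians. After work on $A=+\infty$ and $A=0$ [11], Krajenbrink and Le Doussal [12] derived one for all $A\ge-\frac12$ by the replica Bethe ansatz. The bound phase was studied by the same method in [13]. Imamura, Mucciconi and Sasamoto [14] proved the formula of [12], continued it analytically in $A$, and established the phase transition at large time. These Pfaffians have time dependent kernels built from Gamma functions. To our knowledge they have not been identified with random matrix averages. Krajenbrink and Le Doussal asked how their formula is related to (1.1), and asked for a solution treating all $A$ together.

At zero temperature the transition does have a random matrix description. Baik and Rains [15] found a family of distributions interpolating between the GOE and Gaussian Symplectic Ensemble (GSE) Tracy–Widom laws. The underlying point process was studied by Forrester and Rains [16] and by Baik, Barraquand, Corwin and Suidan [17].

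We show that this zero temperature process describes $H(t)$ exactly, for all $t$ and all real $A$. The product which replaces (1.1) depends on the parity of the labels of the points. This dependence disappears at $A=-\frac12$.

We take two results about the SHE from the literature. The time variable of both references is our $2t$. Let $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$.

**Theorem 1.1** (Imamura, Mucciconi and Sasamoto [14, Theorem 1.3], predicted in [12]). *Let $a>0$, $0<\kappa<\min(a,\frac12)$ and $m(w)=\Gamma(2w)\Gamma(a-w)/\Gamma(a+w)$. Then $g(\varsigma)={\rm Pf}(J-\mathcal L)_{L^2(0,\infty)}$, where for $i,j\in\{1,2\}$*
$$\mathcal L_{ij}(r,r')=\iint_{(\kappa+\mathrm i\mathbb R)^2}\frac{dw\,dz}{(2\pi \mathrm i)^2}\,w^{i-1}z^{j-1}\varsigma^{w+z}m(w)m(z)\frac{\sin\pi(w-z)}{\sin\pi(w+z)}\,e^{t(w^3+z^3)/3-rw-r'z}.$$

**Theorem 1.2** (Parekh [18, Theorem 1.1]). *Let $A\in\mathbb R$. Let $Z_{\rm Br}$ solve the SHE with Dirichlet boundary condition and initial condition $e^{B(x)-ax}$, where $B$ is an independent standard Brownian motion. Then $Z_{\rm Br}(\eta,t)/\eta$ converges in law to $Z(0,t)$ as $\eta\downarrow0$.*

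The proof has three steps. We first express parity dependent products over the crossover process through a double Laplace transform. For $0<a<\frac12$ we evaluate this transform by a reflection identity and recover the kernel $\mathcal L$. Finally we show that both sides are entire functions of $A$, using Theorem 1.2 on the KPZ side.

## 2 Presentation of the main results

### 2.1 The crossover process

Fix $\epsilon\in\mathbb R$. Let $N$ be even, with $\alpha=(2N)^{1/3}>|\epsilon|$. Consider points $x_1>\dots>x_N>-\alpha^2$ with probability density proportional to
$$\prod_{i<j}(x_i-x_j)\prod_{i=1}^Ne^{-\alpha x_i}\prod_{k=1}^{N/2}e^{-\epsilon(x_{2k-1}-x_{2k})}.\tag{2.1}$$
This is the Laguerre orthogonal ensemble with a parameter [16, Eq. (1.4)], centered and scaled at its soft edge.

As $N\to\infty$ the top points converge jointly in law to a sequence $\chi_1>\chi_2>\cdots$, the *crossover process with parameter $\epsilon$*. We denote its expectation by $\mathbb E_\epsilon$. Section 3 includes a proof of convergence, since we need uniform estimates.

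For $\epsilon=0$ this is the GOE process. For every $\epsilon$, the even points $(\chi_{2k})_{k\ge1}$ form the GSE process, so $\chi_2$ has the Tracy–Widom law $F_4$ in the normalization of [12]. The law of $\chi_1$ is the Baik–Rains crossover distribution.

### 2.2 Finite time

**Theorem 2.1.** *For all $A\in\mathbb R$, $t>0$ and $\varsigma>0$, with $\epsilon=(A+\frac12)t^{1/3}$,*
$$\boxed{\ \mathbb E\big[\exp(-\varsigma e^{H(t)})\big]=\mathbb E_\epsilon\prod_{i\ge1}\frac1{s_i}\Big(\frac{1+s_i}2\Big)^{(-1)^{i-1}(2A+1)},\qquad s_i=\sqrt{1+4\varsigma e^{t^{1/3}\chi_i}}\ }\tag{2.2}$$

At $A=-\frac12$ this is (1.1). Our proof does not use (1.1), so it derives that identity from the Pfaffian of [12].

When the wall is not repulsive, the product in (2.2) is itself a Laplace transform.

**Theorem 2.2.** *Let $t>0$, and let $\chi$ be the crossover process with parameter $\epsilon=(A+\frac12)t^{1/3}$.*

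*(i) If $-1\le A\le0$, then*
$$e^{H(t)}\overset d=\sum_{i\ge1}W_i\,e^{t^{1/3}\chi_i},\qquad W_i\sim\begin{cases}4\,{\rm Gamma}(\frac12-A)\,{\rm Beta}(-A,-A),&i\text{ odd},\\[2pt] 4\,{\rm Gamma}(\frac32+A)\,{\rm Beta}(1+A,1+A),&i\text{ even}.\end{cases}$$
*All Gamma and Beta variables are independent of each other and of $\chi$. Here ${\rm Beta}(0,0)$ is uniform on $\{0,1\}$.*

*(ii) If $A\le-\frac12$, let $\Pi$ be, conditionally on $\chi$, a Poisson process of intensity $|\epsilon|$ on $S=\bigcup_k(\chi_{2k},\chi_{2k-1})$. Then, with independent standard Gaussian variables $\mathcal N_x$,*
$$e^{H(t)}\overset d=2\sum_{x\in\chi\cup\Pi}\mathcal N_x^2\,e^{t^{1/3}x}.$$

**Remark 2.3.** At $A=-\frac12$ both parts reduce to the equality in law of [7]. For $A>0$ the odd factors in (2.2) are unbounded in $\varsigma$, and we do not have an equality in law. By Theorem 1.2, all our results also describe the hard wall with Brownian initial condition, which is the second problem studied in [12].

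### 2.3 Large time limit

**Theorem 2.4.** *Let $A_0>0$. There is a constant $C$ such that, for all $t\ge1$ and $|A|\le A_0$, the variable $H(t)$ can be coupled with the crossover process of parameter $\epsilon=(A+\frac12)t^{1/3}$ so that*
$$\mathbb E\,\big|H(t)-t^{1/3}\chi_1\big|\le C.\tag{2.3}$$
*For $-A_0\le A\le0$, every moment of the difference is bounded uniformly in $t\ge1$ and $A$.*

*If $\epsilon\in\mathbb R$ is fixed and $A=-\frac12+\epsilon t^{-1/3}$, the difference converges in law to $\log(2\mathcal N^2)$ as $t\to\infty$, with $\mathcal N$ standard Gaussian. Moreover, with $\gamma_E$ denoting Euler's constant,*
$$\mathbb EH(t)=t^{1/3}\,\mathbb E_\epsilon\chi_1-\gamma_E+o(1).\tag{2.4}$$

For fixed $\epsilon$, the Wasserstein-1 distance between $H(t)/t^{1/3}$ and the crossover distribution is therefore of order exactly $t^{-1/3}$. Theorem 1.7 of [14] gives this convergence for $\epsilon\ge0$, without a rate. In (2.3), $|\epsilon|$ may be of order $t^{1/3}$, so one estimate covers the bound phase, the critical region and the unbound phase.

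## 3 The crossover process with parity marks

### 3.1 Correlations in terms of a Pfaffian

We fix $t$ and multiply the points in (2.1) by $\tau$. They then lie in $I=(-L,\infty)$, and their density has the form (2.1) with $\epsilon$ replaced by $a$. From now on
$$\alpha=(2N/t)^{1/3},\qquad L=2N/\alpha=t\alpha^2 .$$
We assume that $|a|\le b$, fix $\Lambda>b+1$, and take $N$ so large that $\alpha>\Lambda$.

Let $V$ be the span of the functions $\varphi_j(x)=x^{j-1}e^{-\alpha x}$, $1\le j\le N$. Define kernels on $I$ by
$$T(x,y)=e^{-a(x-y)}\mathbf 1_{x>y},\qquad \omega_0=T-T^{\mathsf t},$$
where $\mathsf t$ denotes the transpose. For an antisymmetric kernel $\omega$, put
$$M[\omega]_{jk}=\iint_{I^2}\varphi_j(x)\,\omega(x,y)\,\varphi_k(y)\,dx\,dy,\qquad M=M[\omega_0].$$

We use the elementary identity ${\rm Pf}[f_ig_j]_{i<j}=\prod_kf_{2k-1}g_{2k}$. Together with de Bruijn's formula [19], it gives, for bounded functions $u_\pm$,
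$$\mathbb E\prod_{k=1}^{N/2}u_+(x_{2k-1})\,u_-(x_{2k})=\frac{{\rm Pf}M[\omega]}{{\rm Pf}M},\qquad \omega(x,y)=\omega_0(x,y)\,u_+(x\vee y)\,u_-(x\wedge y).\tag{3.1}$$

Now mark the odd points by $+$ and the even points by $-$. Let $\Omega$ be the antisymmetric kernel on $I\times\{+,-\}$ which vanishes for equal marks and satisfies $\Omega((x,+),(y,-))=T(x,y)$. Expanding the same Pfaffian identity in the $f_i$ and $g_i$ shows that the marked points $\mathbf x_i$ have density proportional to $\det[\varphi_j(x_i)]\,{\rm Pf}[\Omega(\mathbf x_i,\mathbf x_j)]$.

By a theorem of Rains [20, Section 1], used in this way in [16, Section 3.1], such a density has correlation functions ${\rm Pf}[K_N(\mathbf x_i,\mathbf x_j)]$ whenever $M$ is invertible. The kernel is
$$K_N((x,\mu),(y,\nu))=\begin{pmatrix}D^{00}(x,y)&D^{0\nu}(x,y)\\ D^{\mu0}(x,y)&D^{\mu\nu}(x,y)-\Omega((x,\mu),(y,\nu))\end{pmatrix}.\tag{3.2}$$
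Here
$$D(x,y)=-\sum_{j,k}\varphi_j(x)(M^{-1})_{jk}\varphi_k(y),\qquad D^{\mu\nu}=P_\mu DP_\nu^{\mathsf t},$$
with $P_0={\rm Id}$, $P_+=T$ and $P_-=-T^{\mathsf t}$. Note that $D^{\mu\nu}(x,y)=-D^{\nu\mu}(y,x)$.

### 3.2 Contour integral form of the kernel

Set
$$R(w)=\Big(\frac{\alpha+w}{\alpha-w}\Big)^N,\qquad F_N(w)=R(w)e^{-Lw}.$$
Then $R(w)R(-w)=1$ and $R(0)=R(\infty)=1$. Also $F_N(w)\to e^{tw^3/3}$ locally uniformly.

For $0<d<\alpha$, let $\gamma_d$ be the clockwise circle with diameter $[d,\alpha^2/d]$. It surrounds $\alpha$. For rational functions $p,q$ with no poles on or inside $\gamma_\Lambda$, write
$$[q]_y=\int_{\gamma_\Lambda}\frac{dz}{2\pi \mathrm i}\,q(z)F_N(z)e^{-yz},$$
$$[p,q]_{x,y}=\frac14\iint_{\gamma_\Lambda^2}\frac{dw\,dz}{(2\pi \mathrm i)^2}\,\frac{w-z}{w+z}\,p(w)q(z)F_N(w)F_N(z)e^{-xw-yz}.$$
We need three such functions:
$$p_0(w)=\frac{w+a}w,\qquad p_-(w)=-\frac1w,\qquad p_+(w)=\frac{w+a}{w(a-w)}=\frac1w+\frac2{a-w}.$$

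**Lemma 3.1.** *The matrix $M$ is invertible and $D=[p_0,p_0]$.*

*Proof.* Evaluating the residues at $\alpha$ shows that $[p_0,p_0]\in V\otimes V$. It therefore suffices to show that the operator $[p_0,p_0]\,\omega_0$ acts as $-{\rm Id}$ on $V$.

For $v$ near $\alpha$ and $z\in\gamma_\Lambda$,
$$\iint_{I^2}e^{-zy}\omega_0(y,y')e^{-vy'}dy\,dy'=\frac{e^{(z+v)L}(v-z)}{(v+z)(z+a)(v+a)}.$$
The resulting $z$ integral equals the sum of the residues outside the contour. Those at $0$ and $\infty$ cancel, and those at $-w$ and $-v$ give
$$\int_{\gamma_\Lambda}\frac{dz}{2\pi \mathrm i}\,\frac{w-z}{w+z}\,\frac{v-z}{v+z}\,\frac{R(z)}z=2\,\frac{w+v}{w-v}\Big(\frac1{R(w)}-\frac1{R(v)}\Big).$$
Hence the operator sends $e^{-vx}$ to
$$\frac{e^{vL}}{2(v+a)}\int_{\gamma_\Lambda}\frac{dw}{2\pi \mathrm i}\,p_0(w)\frac{w+v}{w-v}\Big(1-\frac{R(w)}{R(v)}\Big)e^{-(x+L)w}=-e^{-vx}+O\big((v-\alpha)^N\big).$$
Differentiating up to $N-1$ times at $v=\alpha$ proves the claim. ∎

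**Lemma 3.2.** *Let $\mathsf e(x)=\frac12F_N(a)e^{-ax}$. For $\mu,\nu\in\{0,-\}$ we have $D^{\mu\nu}=[p_\mu,p_\nu]$, and*
$$D^{+\nu}(x,y)=[p_+,p_\nu]_{x,y}+\mathsf e(x)\Big[\frac{a-z}{a+z}\,p_\nu(z)\Big]_y,\tag{3.3}$$
$$D^{++}(x,y)=[p_+,p_+]_{x,y}+\mathsf e(x)\,[1/z]_y-[1/z]_x\,\mathsf e(y).\tag{3.4}$$

*Proof.* For $w\in\gamma_\Lambda$,
$$T^{\mathsf t}e^{-wx}=\frac{e^{-wx}}{a+w},\qquad Te^{-wx}=\frac{e^{-wx}-e^{wL}e^{-a(x+L)}}{a-w}.$$
The first formula gives the cases $\mu,\nu\in\{0,-\}$.

Apply the second formula to the first variable of $[p_0,q]$. The boundary term contains
$$\int_{\gamma_\Lambda}\frac{dw}{2\pi \mathrm i}\,\frac{w-z}{w+z}\Big(\frac1w+\frac2{a-w}\Big)R(w).$$
The residue at $0$ coming from $1/w$ cancels the residue at $\infty$. The residue at $-z$ contains $1/R(z)$. This removes the only pole of the $z$ integrand inside $\gamma_\Lambda$, so it contributes nothing. The remaining residue, at $w=a$, is $-2\frac{a-z}{a+z}R(a)$. Thus
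$$(T[p_0,q])(x,y)=[p_+,q]_{x,y}+\mathsf e(x)\Big[\frac{a-z}{a+z}\,q(z)\Big]_y,\tag{3.5}$$
which proves (3.3).

To obtain (3.4), apply $T$ to the second variable of $D^{+0}$. For the first term, use antisymmetry and (3.5) with $q=p_+$. For the second term, $T[(a-z)/z]=[1/z]$, because $\int_{\gamma_\Lambda}R(z)\,dz/z=0$. ∎

### 3.3 The edge limit

Lemma 3.2 and (3.2) define $K_N$ for complex $a$ as well. We set $K_N=0$ when $x\le-L$ or $y\le-L$. Define
$$\rho_1(x)=\rho_2(x)=e^{|x|/4}\quad(x<0),\qquad \rho_1(x)=e^{-\Lambda x},\quad\rho_2(x)=e^{bx}\quad(x\ge0).$$
The following lemma is proved in Appendix A. We write $x_-=\max(-x,0)$.

**Lemma 3.3.** *For each fixed $d>0$, all large $N$ and all $x>-L$,*
$$\int_{\gamma_d}(1+|w|)\,|F_N(w)e^{-xw}|\,|dw|\le C(1+x_-)^2e^{-dx}.\tag{3.6}$$
*Uniformly in large $N$ and in complex $a$ with $|a|\le b$, the entries of $K_N$ satisfy*
$$|(K_N)_{ij}((x,\mu),(y,\nu))|\le C\rho_i(x)\rho_j(y).$$
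*As $N\to\infty$, the brackets converge pointwise to the same integrals over $\Lambda+\mathrm i\mathbb R$ with $F_N(w)$ replaced by $e^{tw^3/3}$. The limit $K$ of $K_N$ is entire in $a$.*

Hadamard's inequality now bounds the $k$-point Pfaffians of $K_N$ and $K$ by
$$C^k(2k)^{k/2}\prod_{i=1}^k\rho_1(x_i)\rho_2(x_i).\tag{3.7}$$

Let $a$ be real. By (3.7) and the method of moments, the marked processes converge in law to a process with kernel $K$. The mean number of points above $x$ tends to zero as $x\to\infty$, uniformly in $N$. The limit has no coinciding points, since its two-point measure has a density. Hence the top points converge jointly, and the marks still alternate. The limit is $(\tau\chi_i)$, marked by parity.

The kernel of the even points is built from the pair $(p_0,p_-)$. A linear change of determinant one turns this pair into $(1/w,1)$ and leaves all Pfaffians unchanged. At $t=1$ the result is the GSE kernel of [17, Lemma 2.7]. In particular there are infinitely many points, and $e^{-\chi_2}$ has moments of all orders [21].

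Finally, suppose that $|f(x,\pm)|\le C(e^x+e^{nx})$ for some $n\ge1$, and choose $\Lambda>b+n$. Then $|f|\rho_1\rho_2$ is integrable. By (3.7),
$$\mathbb E\prod_i\big(1+f(\mathbf x_i)\big)=1+\sum_{k\ge1}\frac1{k!}\int_{(\mathbb R\times\{\pm\})^k}{\rm Pf}[K(\mathbf x_i,\mathbf x_j)]\prod_{i=1}^kf(\mathbf x_i)\,d\mathbf x_i.\tag{3.8}$$
The series converges absolutely, and it is the limit of the corresponding finite $N$ expectations. Its convergence is uniform for complex $a$ with $|a|\le b$. The same bounds show that every moment of $\sum_ie^{\chi_i}$ is bounded, locally uniformly in $\epsilon$.

## 4 From the point process to the KPZ generating function

Fix $\varsigma>0$ and put
$$s(x)=\sqrt{1+4\varsigma e^x},\qquad u_\pm(x)=\frac1{s(x)}\Big(\frac{1+s(x)}2\Big)^{\pm2a}.$$
Let $G$ be the right-hand side of (2.2), and let $G_N$ be the expectation (3.1) for these $u_\pm$.

For complex $a$ with $|a|\le b$, the function $f(x,\pm)=u_\pm(x)-1$ is bounded by $C(e^x+e^{(b+1)x})$. By (3.8), $G_N\to G$ for real $a$, and $G$ extends to an entire function of $a$.

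The choice of $u_\pm$ is explained by the change of variable
$$\varsigma e^x=\frac1{\sigma(\theta)},\qquad \sigma(\theta)=4\sinh^2\frac\theta2,\qquad\theta>0 .$$
It gives $s=\coth(\theta/2)$, $dx=-s\,d\theta$ and $\big(\frac{1+s}2\big)^2=\varsigma e^{x+\theta}$. If $y$ corresponds to $\theta'$, the kernel $\omega$ of (3.1) becomes
$$\omega(x,y)\,dx\,dy={\rm sgn}(\theta'-\theta)\,e^{-a|\theta-\theta'|}\,d\theta\,d\theta'.\tag{4.1}$$
Thus $\omega$ has the same form in the variable $-\theta$ as $\omega_0$ has in the variable $x$.

### 4.1 A reflection identity

Since $\sigma(\theta)=e^\theta(1-e^{-\theta})^2$, Euler's beta integral gives
$$\beta_c(w):=\int_0^\infty e^{-c\theta}\sigma(\theta)^w\,d\theta=\frac{\Gamma(2w+1)\Gamma(c-w)}{\Gamma(c+w+1)},\qquad-\tfrac12<{\rm Re}\,w<{\rm Re}\,c .$$

**Lemma 4.1.** *For $a>0$ and $w,z\in(-\frac14,0)$,*
$$\int_0^\infty\!\!\int_0^\infty{\rm sgn}(\theta'-\theta)\,e^{-a|\theta-\theta'|}\sigma(\theta)^w\sigma(\theta')^z\,d\theta\,d\theta'=\frac{\sin\pi(w-z)}{\sin\pi(w+z)}\,\beta_a(w)\beta_a(z).$$

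*Proof.* Let $\ell(u)={\rm sgn}(u)e^{-a|u|}$. Its Fourier transform $\hat\ell$ is odd and bounded. We compare the required integral with its mirror image:
$$I_\pm=\int_0^\infty\!\!\int_0^\infty\ell(\pm\theta'-\theta)\,\sigma(\theta)^w\sigma(\theta')^z\,d\theta\,d\theta'.$$
We want $I_+$, while $I_-$ factorizes as $-\beta_a(w)\beta_a(z)$.

The functions $\sigma^w$ and $\sigma^z$ belong to $L^1\cap L^2(0,\infty)$. Parseval's formula therefore gives
$$I_\pm=\frac1{2\pi}\int_{\mathbb R}\hat\ell(k)\,\beta_{\mathrm ik}(w)\,\beta_{\pm \mathrm ik}(z)\,dk.\tag{4.2}$$
For $c=\mathrm ik$, the reflection formula for the Gamma function yields
$$\frac{\beta_{-c}(z)}{\beta_c(z)}=\frac{\sin\pi(z-c)}{\sin\pi(z+c)}=\frac{\tan\pi z-\tan\pi c}{\tan\pi z+\tan\pi c},$$
and likewise for $w$. Consequently
$$\beta_c(w)\beta_{-c}(z)-\beta_{-c}(w)\beta_c(z)=\frac{\tan\pi z-\tan\pi w}{\tan\pi z+\tan\pi w}\,\big(\beta_c(w)\beta_c(z)-\beta_{-c}(w)\beta_{-c}(z)\big).$$
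The prefactor equals $\sin\pi(z-w)/\sin\pi(z+w)$ and does not depend on $k$. Since $\hat\ell$ is odd, only these odd parts contribute to (4.2). Hence $I_+$ equals the prefactor times $I_-$. ∎

### 4.2 Identification of the kernel for $0<a<\frac12$

In this subsection $0<a<\frac12$ and $\kappa=a/2$. We regard $\omega$, $\omega_0$ and $\delta=\omega-\omega_0$ as kernels on $\mathbb R$.

We have $0<u_\pm\le1$, $1-u_\pm(x)\le Ce^x$ and $u_+\le s^{2a-1}$. Therefore, for $x>y$,
$$|\delta(x,y)|\le C\min(1,e^x)\,e^{-a(x-y)},\qquad|\omega(x,y)|\le Ce^{-(\frac12-a)x}e^{-a(x-y)}.\tag{4.3}$$
Write $\hat\delta(w,z)=\iint\delta(x,y)e^{-wx-zy}dx\,dy$, and define $\hat\omega$ in the same way.

**Lemma 4.2.** *For ${\rm Re}\,w={\rm Re}\,z=\kappa$,*
$$\tfrac14\,p_0(w)p_0(z)\,\hat\delta(w,z)=\varsigma^{w+z}m(w)m(z)\frac{\sin\pi(w-z)}{\sin\pi(w+z)}.$$

*Proof.* Let $\Psi$ be the transform of $\omega-\omega_0\mathbf 1_{x\vee y<0}$. By (4.3), it is analytic on the convex domain
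$${\rm Re}\,w<a,\qquad{\rm Re}\,z<a,\qquad a-\tfrac12<{\rm Re}(w+z)<1 .$$
Put
$$\Psi_0(w,z)=\frac1{w+z}\Big(\frac1{a-z}-\frac1{a-w}\Big).$$
Within this domain, the transform of $\omega_0\mathbf 1_{x\vee y<0}$ is $-\Psi_0$ when ${\rm Re}(w+z)<0$. The transform of $\omega_0\mathbf 1_{x\vee y>0}$ is $\Psi_0$ when ${\rm Re}(w+z)>0$. Hence the meromorphic function $\Psi-\Psi_0$ equals $\hat\omega$ in the first region and $\hat\delta$ in the second.

For small negative $w$ and $z$, equation (4.1) and Lemma 4.1 give
$$\hat\omega(w,z)=\varsigma^{w+z}\beta_a(w)\beta_a(z)\frac{\sin\pi(w-z)}{\sin\pi(w+z)}.$$
By analytic continuation, $\hat\delta$ is given by the same expression. It remains to note that $\frac12p_0(w)\beta_a(w)=m(w)$. ∎

**Proposition 4.3.** *Identity (2.2) holds for $0<a<\frac12$.*

*Proof.* We exchange the factors in a determinant, following Tracy and Widom [22]. By (3.1),
$$G_N^2=\det\big({\rm Id}+M^{-1}M[\delta]\big)=\det({\rm Id}-D\delta),$$
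where the operators act on functions on $I$.

Let $Y_1(x)=[p_0]_x$ and $Y_2(x)=[z\,p_0(z)]_x$. Define $\mathbf Y_N:L^2(0,\infty)\otimes\mathbb C^2\to L^2(\mathbb R)$ by the kernels $\mathbf 1_{x>-L}\,e^{\kappa x}Y_i(x+r)$ for $i=1,2$. Inserting $(w+z)^{-1}=\int_0^\infty e^{-r(w+z)}dr$ in Lemma 3.1 gives
$$e^{\kappa x}D(x,y)e^{\kappa y}=-\tfrac14(\mathbf Y_NJ\mathbf Y_N^{\mathsf t})(x,y),\qquad x,y\in I .$$

Apply (3.6) with $d=\kappa/2$ for negative arguments and $d=2\kappa$ for positive ones. This shows that the kernels of $\mathbf Y_N$ are bounded by $Ce^{-\kappa r-\kappa|x+r|/4}$. They converge pointwise, so $\mathbf Y_N$ converges to an operator $\mathbf Y$ in Hilbert–Schmidt norm.

By (4.3), the kernel $\tilde\delta(x,y)=e^{-\kappa x}\delta(x,y)e^{-\kappa y}$ belongs to $L^1\cap L^2(\mathbb R^2)$. Continuity of the determinant in trace norm gives
$$G^2=\lim_{N\to\infty}\det\big({\rm Id}+\tfrac14J\mathbf Y_N^{\mathsf t}\tilde\delta\,\mathbf Y_N\big)=\det\big({\rm Id}+\tfrac14J\mathbf Y^{\mathsf t}\tilde\delta\,\mathbf Y\big).$$

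Write the limiting $Y_i$ as integrals over $\kappa+\mathrm i\mathbb R$, where $e^{tw^3/3}$ has Gaussian decay. Fubini's theorem and Lemma 4.2 give $\frac14\mathbf Y^{\mathsf t}\tilde\delta\,\mathbf Y=\mathcal L$.

This kernel is continuous and trace class, so $\det({\rm Id}+J\mathcal L)={\rm Pf}(J-\mathcal L)^2$; see [20, Section 8] or [23, Appendix B]. Theorem 1.1 now gives $G^2=g(\varsigma)^2$. Both $G$ and $g(\varsigma)$ are nonnegative, so they are equal. ∎

### 4.3 Extension to all $A$

**Lemma 4.4.** *For fixed $t,\varsigma>0$, the function $a\mapsto g(\varsigma)$ on $\mathbb R$ extends to an entire function.*

*Proof.* Let $Z_f$ solve the Dirichlet SHE with initial condition $f$, and put $U_\eta(f)=e^{t/12}Z_f(\eta,t)/\eta$ for $0<\eta\le1$. The map $U_\eta$ is linear and preserves nonnegativity. Its mean over the noise is given by the Dirichlet heat kernel, which satisfies
$$\frac{e^{-(x-\eta)^2/4t}-e^{-(x+\eta)^2/4t}}{\eta\sqrt{4\pi t}}\le Ce^{-x^2/8t}\tag{4.4}$$
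uniformly in $\eta$.

Let $\psi_n(x)=\min(1,(n-x)_+)$, and define the entire functions
$$g_{\eta,n}(a)=\mathbb E\Big[\exp\big(-\varsigma\,U_\eta(\psi_ne^B)\big)\,e^{-aB(n)-a^2n/2}\Big],\qquad n\ge0.$$
Note that $g_{\eta,0}=1$. For real $a$, the Cameron–Martin formula gives
$$g_{\eta,n}(a)=\mathbb E\exp\big(-\varsigma\,U_\eta(\psi_ne^{B(x)-ax})\big).$$

In the definition of $g_{\eta,n}$ we may evaluate the exponential martingale at time $n+1$ instead of $n$. Using $|e^{-u}-e^{-v}|\le|u-v|$ for $u,v\ge0$, together with (4.4), we obtain for complex $a$
$$|g_{\eta,n+1}(a)-g_{\eta,n}(a)|\le Ce^{({\rm Im}\,a)^2(n+1)/2}\int_{(n-1)_+}^{n+1}e^{-x^2/8t+(\frac12-{\rm Re}\,a)x}\,dx .$$
These bounds are summable in $n$, locally uniformly in $a$, and do not depend on $\eta$. Hence the limits $g_\eta=\lim_ng_{\eta,n}$ form a locally bounded family of entire functions.

On the real axis, $g_\eta(a)=\mathbb E\exp(-\varsigma\,U_\eta(e^{B(x)-ax}))$. By Theorem 1.2, this tends to $g(\varsigma)$ as $\eta\downarrow0$. Vitali's theorem completes the proof. ∎

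*Proof of Theorem 2.1.* Both sides of (2.2) are restrictions to $\mathbb R$ of entire functions of $a$. They agree on $(0,\frac12)$ by Proposition 4.3. ∎

## 5 Equalities in law and the large time limit

### 5.1 Proof of Theorem 2.2

Let $\Phi$ denote the product in (2.2). In each case it suffices to show that $\Phi$ is the Laplace transform of the stated sum, conditionally on $\chi$.

(i) For $c>-\frac12$, let $W=4\,{\rm Gamma}(1+c)\,{\rm Beta}(\frac12+c,\frac12+c)$. Euler's integral and the evaluation [24, Eq. 15.4.18] give
$$\mathbb Ee^{-yW}={}_2F_1\big(1+c,\tfrac12+c;1+2c;-4y\big)=\frac1{\sqrt{1+4y}}\Big(\frac{1+\sqrt{1+4y}}2\Big)^{-2c}.$$
This extends to $c=-\frac12$ by continuity. Take $y=\varsigma e^{\tau\chi_i}$, with $c=-a$ for odd $i$ and $c=a$ for even $i$, and multiply over $i$.

(ii) Since
$$\frac d{dx}\,2\log\frac{1+s(x)}2=1-\frac1{s(x)},\tag{5.1}$$
we have, for every $\epsilon$,
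$$\Phi=\exp\Big(\epsilon\int_S\Big(1-\frac1{s(\tau x)}\Big)dx\Big)\prod_i\frac1{s(\tau\chi_i)}.$$
Now $1/s(\tau x)=\mathbb E\exp(-2\varsigma\mathcal N^2e^{\tau x})$. For $\epsilon\le0$, the exponential factor is the conditional expectation of $\prod_{x\in\Pi}1/s(\tau x)$, by the Laplace functional of a Poisson process. ∎

### 5.2 The top gap

Let $\Delta=\chi_1-\chi_2$. We estimate it by applying the KPZ identity in reverse.

**Lemma 5.1.** *For every $p\ge1$, we have $\sup_{\epsilon\ge0}\mathbb E_\epsilon[(\epsilon\Delta)^p]<\infty$.*

*Proof.* For $\epsilon\le1$, use $\Delta\le e^{\chi_1}+e^{-\chi_2}$ and the moment bounds of Section 3.3.

For $\epsilon\ge1$, apply Theorem 2.1 with $t=\varsigma=1$ and $a=\epsilon$. It gives $\mathbb E_\epsilon\Phi\le1$, so $\mathbb P(\log\Phi>r)\le e^{-r}$. Write
$$\Phi=\prod_{k\ge1}\frac1{s_{2k-1}s_{2k}}\Big(\frac{1+s_{2k-1}}{1+s_{2k}}\Big)^{2\epsilon}.$$
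For $k\ge2$, the $k$-th factor is at least $1/(s_{2k-2}s_{2k})$. By (5.1) and the inequality $2\epsilon-1\ge\epsilon$, the first factor is at least
$$\frac1{2s_2^2}\Big(\frac{1+s_1}{1+s_2}\Big)^{2\epsilon-1}\ge\frac1{2s_2^2}\exp\Big(\frac{\epsilon\Delta}2\Big(1-\frac1{s_2}\Big)\Big).$$
We also have $\log s_i\le2e^{\chi_i}$ and $(1-1/s_2)^{-1}\le2+\frac12e^{-\chi_2}$. Combining these bounds gives
$$\epsilon\Delta\le\big(4+e^{-\chi_2}\big)\Big(\log2+6\sum_ke^{\chi_{2k}}+(\log\Phi)_+\Big).$$
The law of the even points does not depend on $\epsilon$. Hence all moments of the right-hand side are bounded uniformly in $\epsilon\ge1$. ∎

### 5.3 Proof of Theorem 2.4

Put $\Sigma=1+2\sum_ke^{\chi_{2k}-\chi_2}$. Its law does not depend on $\epsilon$, and it has moments of all orders. For $\tau\ge1$, the ordering of the points gives
$$\sum_ie^{\tau(\chi_i-\chi_1)}\le\Sigma .$$

*The case $A\le0$.* Realize $H(t)$ by Theorem 2.2(i) if $|a|\le\frac12$, and by Theorem 2.2(ii) if $a<-\frac12$. Let $Q=H(t)-\tau\chi_1$.

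All the weights have mean at most $3$. The conditional mean of the Poisson contribution to $e^Q$ is at most $2|\epsilon|/\tau=2|a|$. Hence
$$\mathbb Ee^Q\le3\,\mathbb E\Sigma+2|a| .$$
Keeping a single term of the sum gives the lower bounds
$$Q\ge\begin{cases}\log(2\mathcal N_{\chi_1}^2),&a<-\frac12,\\ \log W_1,&-\frac12\le a\le\frac14,\\ \log W_2-4\epsilon\Delta,&\frac14\le a\le\frac12 .\end{cases}$$
In each range, the relevant Gamma and Beta parameters lie in a compact subset of $(0,\infty)$. Together with Lemma 5.1, this bounds every moment of $|Q|$ uniformly.

*The case $A>0$.* Write $H_a$ for $H(t)$ at parameter $a$, and $d_W$ for the Wasserstein-1 distance. The previous case and Lemma 5.1 give
$$d_W(H_{1/4},\tau\chi_2)+d_W(H_{1/2},\tau\chi_2)\le C .$$
In particular, $\mathbb EH_{1/4}-\mathbb EH_{1/2}\le C$.

The map $a\mapsto\log U_\eta(e^{B(x)-ax})$ is nonincreasing, and it is convex by Hölder's inequality. Evaluate it at $\frac14$, $\frac12$ and $a>\frac12$. By Theorem 1.2 this triple is tight as $\eta\downarrow0$. Any subsequential limit is a coupling in which
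$$0\le H_{1/2}-H_a\le4A\,(H_{1/4}-H_{1/2}).$$
Thus $d_W(H_a,H_{1/2})\le4AC$. Lemma 5.1 also gives $d_W(\tau\chi_2,\tau\chi_1)\le\mathbb E_\epsilon[\epsilon\Delta]/a\le C$. The triangle inequality proves (2.3).

*The critical region.* Fix $\epsilon$, so that $a\to0$ as $t\to\infty$. For large $t$,
$$e^Q=W_1+\sum_{i\ge2}W_ie^{\tau(\chi_i-\chi_1)}.$$
By dominated convergence, the conditional mean of the sum tends to zero almost surely. The Laplace transform of $W_1$ tends to $(1+4y)^{-1/2}$, so $Q$ converges in law to $\log(2\mathcal N^2)$. The moment bounds above give uniform integrability. Since $\mathbb E\log(2\mathcal N^2)=-\gamma_E$, we obtain (2.4). ∎

## 6 Conclusion

We have shown that the law of the droplet KPZ height at the wall is an explicit functional of the GOE–GSE crossover process, at every time and for every real $A$. The scaling variable $\epsilon=(A+\frac12)t^{1/3}$, used in [12] for the critical region at large time, is thus an exact parameter of the finite time problem. The same formula holds in the bound and unbound phases.

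Our results concern the one-point law at $x=0$ and finite $A$. It remains open to find an equality in law for repulsive walls. Our proof also passes through exact formulas, and it would be interesting to understand the Poisson points of the bound phase directly in terms of the polymer.

## Appendix A: Bounds on the kernel

We prove Lemma 3.3.

*Single integrals.* The circle $\gamma_d$ is a level line of $|R|$. On it, ${\rm Re}\,w-d\ge d|w-d|^2/\alpha^2$. Since $L=t\alpha^2$, we get for $x>-L$
$$|F_N(w)e^{-xw}|\le F_N(d)\,e^{-dx}\exp\big(-td(1+x/L)|w-d|^2\big).$$
The factor $F_N(d)$ is bounded in $N$.

For $x\ge-L/2$, the Gaussian factor gives (3.6). It also justifies dominated convergence of the brackets. For $-L<x<-L/2$, both $|w|$ and the length of $\gamma_d$ are $O(L)=O(|x|)$, which again gives (3.6).

The limiting formulas are analytic for $|a|<b$, and by Cauchy's theorem they do not depend on $\Lambda$. Hence $K$ is entire in $a$.

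*Entries of the kernel.* By compactness, it is enough to consider $a$ near a fixed $a_0\in\mathbb C$. Choose $d\in(0,\frac14)$ with $d\ne|{\rm Re}\,a_0|$. For $a$ near $a_0$ and $N$ large, the points $\pm a$ stay at a positive distance from $\gamma_d$ and $\gamma_\Lambda$. On these contours the one-variable rational functions in Lemma 3.2 are bounded, and
$$\Big|\frac{w-z}{w+z}\Big|\le C(1+|w|)(1+|z|).$$

We keep the contour $\gamma_\Lambda$ for a variable whose argument, $x$ or $y$, is nonnegative. We move it to $\gamma_d$ when the argument is negative. By (3.6), each resulting integral is bounded by a constant times one factor $\rho_1$ for each argument. Note that $\rho_1\le\rho_2$ and $\rho_2\ge1$.

It remains to bound the factors $\mathsf e$, the term $T$ in (3.2), and the residues crossed. For $x\ge0$ we always have $|\mathsf e(x)|\le C\rho_2(x)$. There are three cases.

1. *$|{\rm Re}\,a_0|<d$.* No pole is crossed. The bounds $|\mathsf e(x)|\le C\rho_2(x)$ and $|T(x,y)|\le\rho_2(x)\rho_2(y)$ hold everywhere.

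2. *${\rm Re}\,a_0>d$.* Here $|T|\le1$, and only the pole of $p_+$ at $a$ is crossed. For $x<0$, its contribution to $[p_+,q]_{x,y}$ is $-\mathsf e(x)\big[\frac{a-z}{a+z}q(z)\big]_y$. This cancels the term containing $\mathsf e(x)$ in (3.3) or (3.4). For $y<0$, the term containing $\mathsf e(y)$ in (3.4) cancels in the same way.

3. *${\rm Re}\,a_0<-d$.* Here $|\mathsf e|\le C\rho_2$ everywhere. The only pole crossed is $z=-a$, in the last term of $D^{+-}$, when $y<0$. Since $F_N(a)F_N(-a)=1$, it contributes $e^{-a(x-y)}$. Together with the term $-T(x,y)$ in (3.2), this leaves $e^{-a(x-y)}\mathbf 1_{x\le y}$, which has modulus at most one. For $y\ge0$, we have $|T(x,y)|\le\rho_2(x)$ directly.

The remaining entries follow by antisymmetry. ∎
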